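# EXACT ALGORITHMS FOR A CHANCE-CONSTRAINED E-MODEL WITH A RATIONAL PROBABILITY LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether an E-model can be solved exactly on a Turing machine when its probability level α, rather than the normal quantile $K_\alpha$, is part of the input. The model has rational data, a bounded polyhedron and one normal chance constraint with positive definite covariance. Among instances of length $L$, a polynomial-time algorithm finds the exact solution for all but $O(L^2)$ values of α. A table of $O(L^2)$ entries covers the remaining values, so the problem has polynomial-size circuits. In time $2^{O(L)}$, at most one value of α remains. Finally, some Turing machine solves every instance, although the proof does not identify it.

## 1. Introduction

A normal chance constraint is customarily replaced by a deterministic constraint containing $K_\alpha=\Phi^{-1}(\alpha)$, where Φ is the standard normal distribution function [10]. Ishii, Shiode, Nishida and Iguchi [9] gave a finite parametric algorithm for an E-model with one such constraint. It branches on exact comparisons involving $K_\alpha$. Later methods, such as [1], also take this coefficient as given.

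The modeller, however, supplies α. Approximating $K_\alpha$ never certifies an equality, and it is not clear how many digits an inequality requires. To our knowledge, even the irrationality of $\Phi(1)$ is open. Thus [9] leaves unanswered whether the original stochastic problem has a finite algorithm, let alone an efficient one. We know of no earlier treatment of this question.

Our answer rests on two estimates for the algebraic numbers ξ at which $\Phi(\xi)$ is nearly rational. The first adapts methods for counting points exactly on a transcendental curve [5, 6, 12, 15] to points near it. Such points have been searched for algorithmically in [8, 17]. The second follows the Siegel–Shidlovskii method [16], with uniform control of the size of the arguments. Its qualitative form is a routine consequence of that theory; compare [13]. A circuit bound of a similar flavour, proved differently, is known for unary sums of square roots [2].

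Section 2 states the problem. Sections 3 and 4 reduce it to comparisons between $\Phi(\xi)$ and α. Section 5 proves the two estimates, and Section 6 gives the main algorithm and the main result, Theorem 4. Section 7 contains an example and Section 8 lists what remains open.

## 2. Problem Formulation

Let $X=\{x\in\mathbb R^n \mid A_1x\le B_1,\ x\ge0\}$. The problem of [9] is

$$\text{P:}\quad \text{Maximize } E(c^Tx)\quad\text{subject to } \mathrm{Prob}\{a^Tx\le b\}\ge\alpha,\quad x\in X.$$

Here $a$ is normal with covariance matrix $W$, and $b$ is normal with variance $\sigma_0^2$ and independent of $a$. We assume throughout that

- $W$ is positive definite, $\sigma_0^2>0$, and $X$ is nonempty and bounded;
- $E(a),E(b),E(c),W,\sigma_0^2,A_1,B_1$ and $\alpha\in(\frac12,1)$ are rational.

Let $L$ be the total binary length of the data, with matrices written in full. Put

$$k(x)=\frac{E(b)-E(a)^Tx}{(\sigma_0^2+x^TWx)^{1/2}} .$$

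The constraint $a^Tx\le b$ holds with probability $\Phi(k(x))$, so P is equivalent to

$$\text{P}':\quad \text{Maximize } E(c)^Tx\quad\text{subject to } k(x)\ge K_\alpha,\quad x\in X.$$

Let $\mu^*$ be the optimal value, and let $x^*$ be the optimal solution with the largest $k(x)$. It is unique by Property 1 below.

To *solve P exactly* means to report infeasibility, or else to return the linear constraints tight at $x^*$ together with a formula for $x^*$. Our formula gives $x^*$ as a rational function of $\mu^*$, and $\mu^*$ as a specified root of an equation of degree at most two over $\mathbb Q(K_\alpha^2)$.

**Remark 1.** The arithmetic of Φ cannot be avoided. Take $X=[0,1]$, $E(a)=0$, $E(b)=E(c)=W=1$ and $\sigma_0^2=1/r$. Then P is infeasible if $\Phi(\sqrt r)<\alpha$, and $x^*=0$ exactly when $\Phi(\sqrt r)=\alpha$. An exact algorithm must therefore decide this equality for all rational $r>0$ and α.

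## 3. Subsidiary Problem Q(μ) and Its Relation to P′

As in [9], we make the objective value μ a parameter. We choose a subsidiary problem that does not contain $K_\alpha$. For $k(x)>0$, apply the Charnes–Cooper substitution [7]

$$v=(v_0,\bar v)=\frac{(1,x)}{E(b)-E(a)^Tx}.$$

With $\hat W=\mathrm{diag}(\sigma_0^2,W)$ and $g=(E(b),-E(a))$, define

$$\text{Q}(\mu):\quad \text{Minimize } v^T\hat Wv\quad\text{subject to } g^Tv=1,\quad G(\mu)v\ge0 .$$

The system $G(\mu)v\ge0$ consists of $A_1\bar v\le B_1v_0$, $v\ge0$ and the *profit row* $E(c)^T\bar v\ge\mu v_0$.

Since $X$ is bounded, every feasible $v$ has $v_0>0$. The feasible points thus correspond to those $x\in X$ with $E(c)^Tx\ge\mu$ and $k(x)>0$, and the objective equals $k(x)^{-2}$.

Let $\hat x(\mu)$ correspond to the unique optimal $v$, and put $\kappa(\mu)=k(\hat x(\mu))$. If Q(μ) is infeasible, put $\kappa(\mu)=0$. Let $\mu_0$ and $\tilde\mu$ be the minimum and the maximum of $E(c)^Tx$ on $X$.

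**Property 1.** The function κ is nonincreasing. On $(-\infty,\tilde\mu]$ it is continuous, and so is $\hat x$ where $\kappa>0$. P′ is feasible if and only if $\kappa(\mu_0)\ge K_\alpha$. In that case

$$\mu^*=\max\{\mu\mid\kappa(\mu)\ge K_\alpha\},\qquad x^*=\hat x(\mu^*).$$

**Proof:** For $\mu\le\tilde\mu$, $\kappa(\mu)$ is the maximum of $\max(k(x),0)$ over $\{x\in X\mid E(c)^Tx\ge\mu\}$. Compactness gives upper semicontinuity. Moving a maximizer slightly towards a point of profit $\tilde\mu$ gives lower semicontinuity. Continuity of $\hat x$ follows from compactness and uniqueness. The other statements follow from the definitions. □

For a set $B$ of at most $n$ rows of $G(\mu)$, consider the linear system

$$\hat Wv=\nu g+G_B(\mu)^T\lambda,\qquad g^Tv=1,\qquad G_B(\mu)v=0 \tag{3.1}$$

in $(v,\nu,\lambda)$, with determinant $\Delta_B(\mu)$. Call $B$ an *optimal basis at μ* if $\Delta_B(\mu)\ne0$, $\lambda\ge0$ and $G(\mu)v\ge0$. Then $v$ solves Q(μ) and $\nu=\kappa(\mu)^{-2}$.

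Every feasible Q(μ) has an optimal basis, by the Kuhn–Tucker conditions and Carathéodory's theorem. For rational μ, one is found in polynomial time by solving Q(μ) exactly [11] and taking a basic multiplier vector.

The *test polynomials* of $B$ are those among $\Delta_B$ and the entries of $\Delta_B\lambda$ and $\Delta_BG(\mu)v$ that do not vanish identically. A *breakpoint* is a real root of a test polynomial of some $B$.

**Property 2.** The test polynomials, $\Delta_B\nu$ and the entries of $\Delta_Bv$ have degree at most two and rational coefficients of length $O(L)$. Distinct breakpoints differ by more than a computable $\eta=2^{-O(L)}$. If $B$ is optimal at one point of an interval on which none of its test polynomials vanishes, then it is optimal throughout, with the same tight constraints.

**Proof:** The matrix of (3.1) has length $O(L)$ and contains μ in at most two entries. Cramer's rule gives the first statement, apart from the degree of the slack in the profit row. That slack is zero if the row belongs to $B$. Otherwise $v$ is constant and the slack is linear in μ. The second statement is the usual separation bound for roots of integer quadratics. The third holds because no sign changes on the interval. □

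## 4. Algorithm 1 for Reducing P to Comparisons

A *comparison* determines whether a positive algebraic number ξ is less than, equal to or greater than $K_\alpha$. Equivalently, it determines the sign of $\Phi(\xi)-\alpha$.

**[Algorithm 1]**

**Step 0:** If $\kappa(\mu_0)<K_\alpha$, report infeasibility and stop. If $\kappa(\tilde\mu)\ge K_\alpha$, return $\hat x(\tilde\mu)$.

**Step 1:** Bisect $[\mu_0,\tilde\mu]$ until $\kappa(\mu_l)\ge K_\alpha>\kappa(\mu_u)$ and $\mu_u-\mu_l<\eta/3$.

**Step 2:** Choose rationals $\mu^-\in(\mu_l-\eta/3,\mu_l)$ and $\mu^+\in(\mu_u,\mu_u+\eta/3)$ of length $O(L)$, with reduced denominators too large for a breakpoint. Find an optimal basis $B$ at $\mu^-$. If no test polynomial of $B$ vanishes on $I=[\mu^-,\mu^+]$, go to Step 4.

**Step 3:** Let β be the root in $I$. Compute $\kappa(\beta)$ as the limit from the left of the formula given by $B$.

- If $\kappa(\beta)=K_\alpha$, return $\hat x(\beta)$, computed in the same way.
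- If $\kappa(\beta)<K_\alpha$, set $I\leftarrow[\mu^-,\beta)$.
- If $\kappa(\beta)>K_\alpha$, set $I\leftarrow(\beta,\mu^+]$ and replace $B$ by an optimal basis at $\mu^+$.

**Step 4:** Return the formula for $\hat x(\mu)$ given by $B$ and the constraints tight on $I$. Specify $\mu^*$ as the root in $I$ of $K_\alpha^2\,\nu(\mu)=1$.

**Theorem 1.** Algorithm 1 solves P exactly in polynomial time, apart from $O(L)$ comparisons. Each compared number is a root of a nonzero integer polynomial of degree at most four with coefficients of length $O(L)$.

**Proof:** (Validity) Step 0 is justified by Property 1. After it, continuity gives $\kappa(\mu^*)=K_\alpha>\kappa(\mu^+)$. The interval $[\mu^-,\mu^+]$ contains $\mu^*$ in its interior and contains at most one breakpoint.

In Step 3, $B$ is optimal on $[\mu^-,\beta)$. Hence $\beta\le\tilde\mu$, and the limits are correct by Property 1. If $\kappa(\beta)<K_\alpha$, then $\mu^*<\beta$. If $\kappa(\beta)>K_\alpha$, then $\mu^*>\beta$. Whenever $\mu^*>\beta$, Property 2 shows that Q($\mu^+$) is feasible and that its optimal basis is valid on all of $(\beta,\mu^+]$.

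Suppose that $\kappa(\beta)=K_\alpha$ and $\beta<\mu^*$. The rational function $\kappa^2$ on $(\beta,\mu^+]$ is then constant on $(\beta,\mu^*]$, hence constant. This contradicts $\kappa(\mu^+)<K_\alpha$, so $\beta=\mu^*$.

In Step 4, $\kappa^2=1/\nu$ is rational, monotone and nonconstant on $I$. The specified root is therefore unique.

(Complexity) There are $O(L)$ bisections, at rationals of length $O(L)$, where $\kappa^2$ is a rational of length $O(L)$. The limits in Step 3 are found by cancelling common factors. Thus $\kappa(\beta)^2$ has degree at most two and length $O(L)$. □

## 5. Pairs with a Small Gap

Fix an integer $d\ge1$; Algorithm 1 needs $d=4$. A *pair of size ℓ*, for an integer $\ell\ge1$, is a pair $(\xi,\alpha)$ such that

- $\xi>0$ is a root of a nonzero integer polynomial of degree at most $d$ with coefficients bounded by $2^\ell$ in absolute value;
- $\alpha\in(\frac12,1)$ is rational with denominator at most $2^\ell$.

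Its *gap* is $|\Phi(\xi)-\alpha|$. All constants in the estimates below are effective and depend only on $d$.

For an algebraic integer ω, let $\|\omega\|$ be the largest modulus of its conjugates. The norm of a nonzero algebraic integer has modulus at least one, which gives two standard facts in a number field of degree γ.

**(N1)** If $\omega\ne0$, then $|\omega|\ge\|\omega\|^{1-\gamma}$.

**(N2)** For $Z\ge1$, at most $(3Z)^\gamma$ integers of the field satisfy $\|\omega\|\le Z$. This follows by packing, since distinct integers are at distance at least one in this norm.

For a pair of size ℓ, some positive integer $q\le2^\ell$ makes $q\xi$ an algebraic integer with $\|q\xi\|\le2^{\ell+1}$. By (N1), distinct values of ξ differ by at least $2^{-O(\ell)}$.

If the gap is below $2^{-2\ell-1}$, then ξ determines α. The bound $1-\Phi(\xi)\le\frac12e^{-\xi^2/2}$ also gives

$$e^{-\xi^2/2}\ge2^{-\ell},\qquad \xi\le\sqrt{2\ell}. \tag{5.1}$$

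**Property 3.** Let $f$ be entire. Suppose that $|f|\le\varepsilon$ at $N\ge2$ points of the disc $|z|\le\rho$ whose mutual distances are at least τ. Then throughout the disc

$$|f(z)|\le2^{1-N}\max_{|\zeta|=5\rho}|f(\zeta)|+N\varepsilon(2\rho/\tau)^N .$$

**Proof:** The second term bounds the Lagrange interpolant at the given points $z_j$. The remainder is

$$\frac1{2\pi i}\oint_{|\zeta|=5\rho}\frac{f(\zeta)}{\zeta-z}\prod_j\frac{z-z_j}{\zeta-z_j}\,d\zeta ,$$

and each factor of the product has modulus at most $\frac12$. □

**Theorem 2.** There is a constant $C_1$ such that only $O(\ell^2)$ pairs of size ℓ have gap at most $2^{-C_1\ell^4}$.

**Proof:** Put $\delta=2^{-C_1\ell^4}$ and call these pairs *near ties*. We choose large integers $c_1,c_2,c_3,C_1$ in this order.

*(a) All near ties lie on one algebraic curve.* Put $D=c_1\ell$ and $N=\lfloor D^2/(2d)\rfloor$. In this part the implied constants do not depend on $c_1$. We may assume that there are at least $N$ near ties, and we select $N$ of them.

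Consider the $(H+1)^{D^2}$ polynomials $U(x,y)$ of degree less than $D$ in each variable, with coefficients in $\{0,\dots,H\}$. After multiplication by a denominator at most $2^{2D\ell}$, the value at a selected pair is an algebraic integer ω with $\|\omega\|\le H2^{O(D\ell)}$. By (N2), there are at most $(H2^{O(D\ell)})^{D^2/2}$ lists of $N$ values.

Two lists therefore coincide for some $H=2^{O(D\ell)}$. Subtracting gives a nonzero integer polynomial $U$, with coefficients bounded by $H$, that vanishes at all selected pairs.

Let $f(z)=U(z,\Phi(z))$. Since $|\Phi(z)|\le e^{|z|^2}$,

$$|f(z)|\le2^{O(D\ell+D|z|^2)}. \tag{5.2}$$

Moreover, if $0\le x\le\sqrt{2\ell}$ and $|y-\Phi(x)|\le\delta$, then

$$|f(x)-U(x,y)|\le2^{O(D\ell)}\delta. \tag{5.3}$$

Apply Property 3 to the selected points with $\rho=\sqrt{2\ell}$. Together with (5.3), it shows that every near tie satisfies

$$|U(\xi,\alpha)|\le2^{O(D\ell)-N}+2^{O(D\ell+N\ell)}\delta .$$

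By (N1), a nonzero value would be at least $2^{-O(D\ell)}$. For large $c_1$, and then large $C_1$, the polynomial $U$ thus vanishes at every near tie. From now on $c_1$ is fixed.

*(b) The curve cannot follow the graph of Φ between two near ties.* Write $U=\sum_{j\le t}U_j(x)y^j$ with $U_t\ne0$. Some integer ρ with $c_2\ell\le\rho<c_2\ell+D$ has $U_t(i\rho)\ne0$. This value is a Gaussian integer, so $|U_t(i\rho)|\ge1$. Also

$$|\Phi(i\rho)|\ge\tfrac13e^{(\rho-1)^2/2},\qquad \sum_j|U_j(i\rho)|\le D^2H\rho^D .$$

For large $c_2$ the top power of Φ dominates, and $|f(i\rho)|\ge1$.

Let $\xi<\xi'$ belong to near ties. Suppose that for each $x\in[\xi,\xi']$ there is a $y$ with $U(x,y)=0$ and $|y-\Phi(x)|\le\delta$. By (5.3), $|f|\le2^{O(\ell^2)}\delta$ on this interval, whose length is at least $2^{-O(\ell)}$.

Apply Property 3 with the present ρ and with $c_3\ell^3$ equally spaced points of the interval. By (5.2), $|f|\le2^{O(\ell^3)}$ on $|z|=5\rho$. For large $c_3$ we obtain

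$$1\le|f(i\rho)|\le\tfrac12+2^{O(\ell^4)}\delta,$$

which is false for large $C_1$.

*(c) Counting.* Let $V$ be an irreducible real factor of $U$, of total degree $e$. If $V$ does not involve $y$, it carries at most $e$ near ties. If it does not involve $x$, its real zeros form at most one horizontal line. There $y-\Phi(x)$ is monotone, so (b) allows at most one near tie.

Otherwise, implicit differentiation along $V=0$ expresses $V_y^3\,(y''+xy')$ as a polynomial $S(x,y)$ of degree at most $3e$. If $V$ divided $S$, an algebraic branch would satisfy $y'=\text{const}\cdot e^{-x^2/2}$. It would then be constant, and $V$ would not involve $x$. Hence, by Bézout's theorem, $V=V_yS=0$ has $O(e^2)$ solutions.

The rest of the real curve $V=0$ has $O(e^2)$ components, by the standard bound for a plane set defined by sign conditions on two polynomials of degree $O(e)$ [3, Ch. 7]. Each component is the graph of a function $y(x)$ for which $y'e^{x^2/2}$ is strictly monotone. Therefore

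$$(y-\Phi)'=e^{-x^2/2}\bigl(y'e^{x^2/2}-(2\pi)^{-1/2}\bigr)$$

changes sign at most once on it. By (b), each monotone piece of $y-\Phi$ carries at most one near tie.

Summing over the factors gives $O(D^2)=O(\ell^2)$ near ties. □

At exponential precision, the count drops to one.

**Theorem 3.** There is a constant $C_2$ such that at most one pair of size ℓ has gap at most $2^{-2^{C_2\ell}}$.

**Proof:** Let two distinct pairs $(\xi_1,\alpha_1)$ and $(\xi_2,\alpha_2)$ have gaps at most $\delta<2^{-2\ell-1}$. The numbers $u_j=\xi_j^2/2$ are then distinct. Define

$$e_j(z)=e^{-u_jz},\qquad h_j(z)=\int_0^1e^{-u_jzt^2}dt=\sum_{t\ge0}\frac{(-u_jz)^t}{t!\,(2t+1)} .$$

We have $\Phi(\xi_j)-\frac12=\xi_jh_j(1)/\sqrt{2\pi}$. Using both pairs eliminates π:

$$\bigl|(\alpha_2-\tfrac12)\xi_1h_1(1)-(\alpha_1-\tfrac12)\xi_2h_2(1)\bigr|\le3\delta. \tag{5.4}$$

The field $\mathbb Q(\xi_1,\xi_2)$ has degree $\gamma\le d^2$. Let $q=2^{O(\ell)}$ be a common denominator of the $\xi_j$, the $u_j$ and the two coefficients in (5.4).

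Put

$$D=6d^2,\qquad s=\binom{D+2}2,\qquad M=\binom{D+3}3=(2d^2+1)s .$$

Let $F=(F_i)$ be the column of the $M$ monomials of degree exactly $D$ in $h_1,h_2,e_1,e_2$. They are linearly independent over $\mathbb C(z)$ by Appendix 1.

With $\theta=2z\,d/dz$, we have $\theta h_j=e_j-h_j$ and $\theta e_j=-2u_jze_j$. Hence $\theta F=AF$, where the entries of $A$ are bounded integer combinations of $1,u_1z,u_2z$.

Let $N=2^{C\ell}$, with the integer $C$ chosen below, and let $T=(M-\frac12)N$. We write Γ for any quantity $2^{O(\ell N)}$ whose implied constant is independent of $C$.

*(a) An auxiliary function.* We seek a nonzero row $p_0$, with entries $\sum_{j=0}^N\omega_{ij}(N!/j!)z^j$, such that $f=p_0F$ vanishes to order at least $T$ at zero. The conditions are

$$\sum_{i,j}\binom tj\omega_{ij}F_i^{(t-j)}(0)=0\qquad(0\le t<T).$$

Multiplication by $q^T\operatorname{lcm}(1,\dots,2T+1)^D$ turns their coefficients into algebraic integers with $\|\cdot\|\le\Gamma$.

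Choose a basis of the field among the products $(q\xi_1)^{j_1}(q\xi_2)^{j_2}$ with $j_1,j_2<d$. Let each $\omega_{ij}$ range over the combinations of this basis with coefficients in $\{0,\dots,H\}$. There are more than $H^{\gamma MN}$ choices. By (N2), there are at most $(H\Gamma)^{\gamma T}$ lists of left-hand sides. Taking $H=\Gamma^{2M}$ and subtracting two choices with the same list gives a nonzero solution with $\|\omega_{ij}\|\le2^{O(\ell N)}$.

*(b) Small linear forms.* Define $p_{j+1}=\theta p_j+p_jA$, so that $\theta^jf=p_jF$. By Appendix 2, for large $C$ the rows $p_0(1),\dots,p_N(1)$ span $\mathbb C^M$.

For $j\le N$, each step of the recurrence increases the sum of the moduli of the coefficients by a factor at most $N2^{O(\ell)}$, in every embedding. Thus the entries of $q^jp_j(1)$ are algebraic integers with $\|\cdot\|\le\Gamma N^{2N}$.

Next, $|f^{(t)}(0)|\le N!\,\Gamma Z^t$ with $Z=2^{O(\ell)}$, and $Z\le N$ for large $C$. Using $t^N\le N!\,e^t$ and $T!\ge N^T$, we obtain for $j\le N$

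$$|q^jp_j(1)F(1)|\le\Gamma N!\sum_{t\ge T}\frac{(2t)^NZ^t}{t!}\le\Gamma N^{2N-T}. \tag{5.5}$$

*(c) A determinant.* Multiply the linear form in (5.4) by $q$ and by each of the $M-s$ monomials of degree $D-1$. This gives $M-s$ independent rows of algebraic integers with $\|\cdot\|\le2^{O(\ell)}$. The product of each row with $F(1)$ has modulus at most $3q\delta$.

Complete these rows to a nonsingular matrix with $s$ rows $q^jp_j(1)$. Its determinant Ω is a nonzero algebraic integer with $\|\Omega\|\le\Gamma N^{2Ns}$.

By (5.1), the entry $e_1(1)^D$ of $F(1)$ is at least $2^{-D\ell}$. Cramer's rule for this entry and (5.5) give $|\Omega|\le\Gamma N^{2Ns}(N^{-T}+\delta)$. Hence (N1) yields

$$1\le\Gamma N^{2Nsd^2}(N^{-T}+\delta).$$

Since $T-2Nsd^2\ge N$, the first term on the right is at most $\Gamma N^{-N}$. This is below $\frac12$ for large $C$. Fixing such a $C$, we get $\delta\ge2^{-O(\ell N)}$, which exceeds $2^{-2^{C_2\ell}}$ for large $C_2$. □

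Call $(\xi,\alpha)$ a *tie* if ξ is positive and algebraic, α is rational and $\Phi(\xi)=\alpha$. Any two ties are pairs of a common size for a common $d$. Theorem 3 therefore shows that **there is at most one tie**.

## 6. Main Algorithm for Solving P

Take $d=4$. Let $\ell=O(L)$, depending only on $L$, bound the size of all pairs compared by Algorithm 1.

**[Algorithm 2, with precision $p$]**

**Step 1:** Run Algorithm 1 until it terminates or requests a comparison for some ξ.

**Step 2:** Compute a rational $w$ within $2^{-p-2}$ of $\Phi(\xi)-\alpha$.

**Step 3:** If $|w|>2^{-p-1}$, answer the comparison with the sign of $w$ and resume Step 1. Otherwise report "undecided" and stop.

**Theorem 4.** Under the assumptions of Section 2, Algorithm 2 either solves P exactly or reports "undecided". Moreover:

(i) With $p=C_1\ell^4$ it runs in polynomial time. The undecided instances of length $L$ involve only $O(L^2)$ values of α, whatever their other data.

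(ii) For each $L$ there is a table of $O(L^2)$ entries, each of $O(L)$ bits, with which every instance of length $L$ is solved exactly in polynomial time. Thus P has polynomial-size Boolean circuits.

(iii) With $p=2^{C_2\ell}$ it runs in time $2^{O(L)}$. The undecided instances of length $L$ involve at most one value of α.

(iv) There exists a Turing machine that solves every instance of P exactly.

**Proof:** (Validity) A sign accepted in Step 3 is correct, so Theorem 1 applies.

(Complexity) Step 2 takes time polynomial in $p$ and ℓ. Indeed, if $\xi^2>2p+6$, we may replace $\Phi(\xi)$ by 1. Otherwise $O(p)$ terms of its Taylor series suffice.

The report "undecided" implies that a pair of size ℓ has gap at most $2^{-p}$. Theorems 2 and 3 give (i) and (iii). For (ii), list the pairs of Theorem 2 with the signs of $\Phi(\xi)-\alpha$, and consult this list instead of reporting "undecided".

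(Finiteness) For (iv), increase $p$ in each comparison until Step 3 accepts a sign. This ends unless the pair is a tie. If no tie exists, this machine solves every instance. Otherwise the tie $(\xi_0,\alpha_0)$ is unique and has a finite description. Build it into the machine and test each pair against it first. In either case a suitable machine exists. □

**Remark 2.** Statement (iv) extends to deciding feasibility under any number of individual normal chance constraints, each as in Section 2, with a common rational level α. By quantifier elimination [3], the values $K>0$ for which the deterministic system is feasible form a computable finite union of points and intervals with algebraic endpoints. It remains to compare $K_\alpha$ with these numbers, and at most one tie exists over all degrees.

## 7. An Example

The example of [9] has the deterministic equivalent

$$\text{Maximize } 8x_1+6x_2\quad\text{subject to } 5x_1+6x_2+K_\alpha(16+x_1^2+x_2^2)^{1/2}\le32,$$

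$$3x_1+2x_2\le18,\qquad x_1+2x_2\le10,\qquad x\ge0 .$$

For $\mu=8t$ with $0\le t\le6$, the optimality condition at $(t,0)$ reduces to $t^2-4t+6\ge0$, which always holds. Hence

$$\hat x(8t)=(t,0),\qquad\kappa(8t)=\frac{32-5t}{\sqrt{16+t^2}} .$$

At the breakpoint $\mu=48$ we have $\kappa=1/\sqrt{13}$. The second activity is used exactly when

$$\alpha<\Phi(1/\sqrt{13})=0.60924\ldots$$

For $\alpha=0.7$, a few digits settle this comparison. The exact solution is $x^*=(t,0)$, where $t\approx5.672$ is the smaller root of $(32-5t)^2=K_{0.7}^2(16+t^2)$. The value $5.70$ in [9] corresponds to rounding $K_{0.7}$ to $0.5$.

Solving even this one example for every rational α requires deciding whether α equals $\Phi(1/\sqrt{13})$.

## 8. Conclusion

Under the assumptions of Section 2, the E-model remains exactly solvable when the probability level replaces the quantile in the input. Exponentially many levels can occur in instances of length $L$. Algorithm 2 leaves $O(L^2)$ of them undecided in polynomial time and at most one in exponential time.

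Three questions remain.

1. We have not obtained a polynomial-time algorithm for all instances without a table. A lower bound $2^{-\ell^{O(1)}}$ for all nonzero gaps would give one.
2. We have not excluded the single possible tie. Doing so would make the machine of Theorem 4(iv) explicit.
3. Constraints with different probability levels lead to algebraic relations among several quantiles, which our estimates do not cover.

## Appendix 1. Independence of the Monomials

We use Ostrowski's theorem [14]. Let $\mathbb F\supset\mathbb C$ be a field of meromorphic functions closed under differentiation. If functions with derivatives in $\mathbb F$ are algebraically dependent over $\mathbb F$, then a nontrivial linear combination of them with constant coefficients lies in $\mathbb F$.

Take $\mathbb F=\mathbb C(y,e^{u_1y^2},e^{u_2y^2})$ and the two functions $yh_j(-y^2)=\int_0^ye^{u_jt^2}dt$. As $y\to+\infty$, a nonzero element of $\mathbb F$ has the form $R(y)e^{\lambda y^2}(1+O(e^{-\varepsilon y^2}))$, with $R$ rational, λ real and $\varepsilon>0$.

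A nontrivial combination of the two integrals has, up to a nonzero constant, the asymptotic expansion

$$e^{uy^2}\sum_{t\ge0}\frac{1\cdot3\cdots(2t-1)}{(2u)^{t+1}\,y^{2t+1}},$$

where $u$ is the largest $u_j$ that occurs. The series diverges, so it is not the expansion of a rational function.

Hence $h_1,h_2$ are algebraically independent over $\mathbb C(z,e_1,e_2)$. Among monomials of degree $D$ with given powers of $h_1,h_2$, the exponential factors have distinct exponents, because $u_1\ne u_2$. Such exponentials are linearly independent over $\mathbb C(z)$. □

## Appendix 2. The Rows $p_0(1),\dots,p_N(1)$ Span $\mathbb C^M$

This is Shidlovskii's lemma for our system. We need a threshold on $N$ that is independent of $u_1,u_2$, and obtain one by a Wronskian argument in the manner of [4]. Assume that $N>2(M^2+MD)$.

The system for $(h_j,e_j)$ has the second solution $(z^{-1/2},0)$. Taking a symmetric power, we see that $\theta Y=AY$ has a fundamental matrix $Y$ whose first column is $F$. Its entries are polynomials of degree $D$ in the $h_j$, the $e_j$ and $z^{-1/2}$. They have order at least $-D/2$ at zero, and they are bounded on the imaginary axis for $|z|\ge1$.

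Let $r\le M$ be the first index for which $p_r$ depends on $p_0,\dots,p_{r-1}$ over $\mathbb C(z)$. The matrix with rows $p_jY=\theta^j(p_0Y)$, $j<r$, has rank $r$. Its first column is nonzero by Appendix 1. Choose a nonzero $r\times r$ minor $w$ containing that column.

This minor is a Wronskian, so the dependence of $p_r$ makes $w'/w$ rational. Also $w$ is locally holomorphic away from zero, has finite order at zero, and grows at most exponentially. Therefore

$$w=z^\rho R(z)e^{\lambda z}$$

for a constant λ and a polynomial $R$ with $R(0)\ne0$.

At zero, the first column has order at least $T$, so $\rho\ge T-MD$. Since $\deg p_j\le N+j$, we have $w=O(|z|^{rN+M^2})$ along the imaginary axis. On one of its two halves $|e^{\lambda z}|\ge1$, so $\rho\le rN+M^2$. Thus

$$(M-\tfrac12)N\le rN+M^2+MD,$$

which forces $r=M$.

It follows that $\Delta=\det(p_0,\dots,p_{M-1})$ is a nonzero polynomial of degree at most $MN+M^2$. Every entry of $F(0)$ equals one, and every $p_jF$ vanishes to order at least $T$ at zero. By Cramer's rule, so does Δ. Its order τ at $z=1$ is therefore at most $N/2+M^2$, and $(\theta^\tau\Delta)(1)\ne0$.

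Finally, $\theta p_j=p_{j+1}-p_jA$. Applying θ to a determinant of rows $p_j$ thus gives the sum of the determinants with one index raised, minus $\operatorname{tr}A$ times the original. Hence $\theta^\tau\Delta$ is a polynomial combination of determinants of rows $p_j$ with $j<M+\tau\le N$. One of these determinants is nonzero at $z=1$. □
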